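\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand\pr{\mathbb P}
\newcommand\Erw{\mathbb E}
\newcommand\eps{\varepsilon}
\newcommand\prc{\pi^{\mathrm{rc}}_{k,n,m}}
\newcommand\ppl{\pi^{\mathrm{pl}}_{k,n,m}}
\newcommand\psk{\pi^{\mathrm{sk}}_{k,n,m}}
\newcommand\whp{w.h.p.}

\begin{document}

\title{Counting and planting sparse $k$-colourable graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $k\geq3$. We determine the number of $k$-colourable graphs with $n$ vertices and $m$ edges up to a factor $1+o(1)$, provided that the average degree $2m/n$ is bounded and is at least a constant $d_k$. For large $k$ one can take $d_k=(2k-1)\ln k-1+o_k(1)$. This is within an additive constant of the colourability threshold, and up to the $o_k(1)$ it is the least value for which our formula can hold. In the same range we show that a uniformly random $k$-colourable graph with a uniformly random colouring is within total variation distance $o(1)$ of a model in which a {\em partial} colouring is planted. As a consequence, such a pair can be sampled with error $o(1)$ in polynomial time.
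\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
How many graphs on $[n]=\{1,\ldots,n\}$ with $m$ edges are $k$-colourable? Equivalently, how likely is the uniformly random graph $G(n,m)$ to be $k$-colourable? Throughout, $k\geq3$ is fixed and $d=2m/n$ is the average degree.

For small $d$ almost all graphs qualify. The graph $G(n,m)$ is $k$-colourable \whp\ if $d<(2k-1)\ln k-2\ln2-o_k(1)$~\cite{CV}, and \whp\ it is not if $d>(2k-1)\ln k-1+o_k(1)$~\cite{Covers}. At the other extreme, suppose that $m$ is so large that a typical $k$-colourable graph has a unique colouring up to the names of the colours. Then it suffices to count coloured graphs and to divide by $k!$. Unique colourability was studied by Pr\"omel and Steger~\cite{PS}, and it requires unbounded degree.

For bounded $d$ above the threshold neither argument applies. Colourable graphs are exponentially rare, and they typically have exponentially many colourings. Bayati, Gamarnik and Tetali~\cite{BGT} proved that the probability of colourability has an exponential rate, but their method does not identify it.

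\subsection{Planting and conditioning}
The counting problem is tied to the {\em random colouring model} $\prc$. This is the law of the pair $(G,\sigma)$ obtained as follows.
\begin{description}
\item[RC1] Draw $G$ uniformly from the $k$-colourable graphs on $[n]$ with $m$ edges.
\item[RC2] Draw $\sigma$ uniformly from the $k$-colourings of $G$.
\end{description}
Its usual proxy is the {\em planted model} $\ppl$, in which one first draws a random map $\sigma:[n]\to[k]$ and then $m$ random edges that are bichromatic under $\sigma$. Achlioptas and Coja-Oghlan~\cite{Barriers} showed that for a range of degrees below the threshold, events that are exponentially unlikely under $\ppl$ are unlikely under $\prc$. This is known as quiet planting. Bapst, Coja-Oghlan and Efthymiou~\cite{BCE} strengthened it to contiguity, which they called silent planting. For large $k$ their theorem covers all $d$ below the condensation threshold $(2k-1)\ln k-2\ln 2+o_k(1)$ of~\cite{Cond}; see~\cite{CKM} for general $k$.

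In that range {\bf RC1} conditions on an event of probability $1-o(1)$. We study the range in which the event is exponentially unlikely. There the planted model ceases to be a valid proxy, because it weights each graph by its number of colourings. The remedy is to plant an object of which almost every colourable graph has just one, up to the names of the colours.

\subsection{Results}
For $\lambda>0$ put
\begin{equation}\label{eqPar}
x=e^{-\lambda},\qquad z=1-(1-x)^k,\qquad \eta=\frac{x(1-x)^{k-1}}{z},\qquad b=\frac{\lambda}{e^\lambda-1}.
\end{equation}
Given $d$, let $\lambda$ be the largest solution of
\begin{equation}\label{eqLambda}
d=\lambda(1-k\eta^2)/\eta,
\end{equation}
and define
\begin{align*}
\Phi&=\ln z+\frac d2\ln(1-k\eta^2)+k\lambda\eta,\qquad\qquad
\Delta=1+\bigl(\lambda(1-k\eta)-(k-1)b\bigr)\frac{1+k\eta^2}{1-k\eta^2},\\
C&=\left(\frac{1-(k-1)b}{\Delta}\right)^{\frac12}\left(\frac{1+b}{1+\lambda+b}\right)^{\frac{k-1}2}
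\left(\frac{(1-b)e^{2b}}{1+b}\right)^{\frac{k(k-1)}8}\exp\left(\frac{k\lambda}2-\frac{k\lambda\eta(2+d)}4\right).
\end{align*}

\begin{theorem}\label{ThmCount}
There are numbers $(d_k)_{k\geq3}$ with $d_k=(2k-1)\ln k-1+o_k(1)$ for which the following holds. Fix $k\geq3$, and suppose that $d=2m/n$ is bounded and at least $d_k$. Then the number of $k$-colourable graphs on $[n]$ with $m$ edges is
$$(1+o(1))\,\frac{C}{k!}\,e^{n\Phi}\binom{\binom n2}{m}.$$
\end{theorem}

In particular, $-\Phi$ is the large deviation rate of $k$-colourability in this range. The constant $-1$ in $d_k$ cannot be improved. Indeed, for fixed $\eps>0$ and large $k$ we have $\Phi>0$ at $d=(2k-1)\ln k-1-\eps$ (Fact~\ref{FactPar}), so there the formula would exceed the number of all graphs.

We now describe the object to be planted. A {\em partial colouring} of $G$ is a map $\zeta:[n]\to[k]\cup\{*\}$ whose {\em classes} $\zeta^{-1}(1),\ldots,\zeta^{-1}(k)$ are independent sets. The vertices mapped to $*$ are {\em free}. The {\em list} $L(v)$ of a free vertex consists of the colours that appear on none of its neighbours. We write $\zeta\leq\zeta'$ if $\zeta'$ agrees with $\zeta$ on all vertices that $\zeta$ colours. We call $\zeta$
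\begin{itemize}
\item {\em large} if every class has between $0.9n/k$ and $1.1n/k$ vertices;
\item {\em closed} if every list has at least two colours;
\item a {\em skeleton} if it is closed and any two classes together induce a connected graph.
\end{itemize}
A large skeleton is {\em minimal} if there is no other large skeleton below it. It is {\em principal} if it is minimal and extends to a $k$-colouring. Let $\psk$ be the law of the following pair $(G,\sigma)$.
\begin{description}
\item[SK1] Draw $(G,\zeta)$ uniformly from the pairs in which $G$ has $m$ edges and $\zeta$ is a principal skeleton of $G$.
\item[SK2] Draw $\sigma$ uniformly from the $k$-colourings of $G$ that extend $\zeta$.
\end{description}

\begin{theorem}\label{ThmPlant}
Under the assumptions of Theorem~\ref{ThmCount} the following statements hold.
\begin{enumerate}
\item W.h.p.\ a uniformly random $k$-colourable graph with $m$ edges has exactly one principal skeleton up to permutations of the colours. Its classes have $(\eta+o(1))n$ vertices each, and every $k$-colouring extends one of its permutations.
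\item The total variation distance between $\prc$ and $\psk$ is $o(1)$.
\item There is a randomised algorithm with running time polynomial in $n$ whose output is within total variation distance $o(1)$ of $\prc$.
\end{enumerate}
\end{theorem}

Thus for large $k$, the result of~\cite{BCE} and Theorem~\ref{ThmPlant} together describe $\prc$ by a planted model for all bounded $d$ outside an interval of length $2\ln2-1+o_k(1)$. A new model is needed above this interval, as even quiet planting fails there.

\begin{corollary}\label{CorLoud}
Under the assumptions of Theorem~\ref{ThmCount} there are events $\mathcal A_n$ with $\ppl[\mathcal A_n]=e^{-\Omega(n)}$ and $\prc[\mathcal A_n]=1-o(1)$.
\end{corollary}

\subsection{Discussion and further related work}
To our knowledge, no asymptotic formula was previously available for any $k\geq3$ at any bounded degree above the threshold. The closest rigorous work is that of Coja-Oghlan, Krivelevich and Vilenchik~\cite{CKV}. For sufficiently large constant degree they proved that the colourings of almost all $k$-colourable graphs form a single cluster, and that one can be found efficiently. Their comparison with the planted model loses an exponential factor, which Theorem~\ref{ThmPlant} removes. When the number of edges is unrestricted, comparisons with planted models are a standard tool~\cite{DF,MPRST}. The recent M\'ezard--Parisi formula of Panchenko~\cite{Panchenko} gives the leading order of the Potts free energy of a typical graph, rather than the probability of a rare event. In physics, Rivoire~\cite{Rivoire} studied large deviations of colourability by the non-rigorous cavity method. Equations~\eqref{eqPar}--\eqref{eqLambda} are an annealed form of the survey propagation equations of~\cite{MPWZ}.

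Several ideas in the proof come from earlier work. Skeletons are a variant of Molloy's Kempe cores~\cite{Molloy}. Coja-Oghlan~\cite{Covers} counted a different kind of partial colouring to bound the threshold from above. Fixed points that are unique only up to short cycles also occur in the analysis of the $k$-core in~\cite{Forge}. Lemma~\ref{LemConn} is a bipartite version of a formula of Stepanov~\cite{Stepanov}, proved by the method of van der Hofstad and Spencer~\cite{HS}. The row-by-row treatment of overlap matrices follows~\cite{AN,CV}. The main new point is that the first moment of principal skeletons can be computed exactly and overcounts the colourable graphs only by the factor $k!$.

Our results have two limitations. They say nothing about the degrees between the colourability threshold and $d_k$. Moreover, for small $k$ the proof gives only some sufficiently large $d_k$.

\subsection{Preliminaries and notation}
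Asymptotic notation refers to $n\to\infty$ with $k$ fixed, uniformly for bounded degrees. In estimates that do not involve $n$, the constants in $O(\cdot)$ are absolute. We write $o_k(1)$ for a quantity that tends to $0$ as $k\to\infty$, $H$ for the entropy and $\|\cdot\|$ for the Euclidean norm. We use three classical facts.

\begin{fact}[\cite{Takacs}]\label{FactBallot}
Let $S_j$ be the partial sums of i.i.d.\ non-negative integer random variables of mean $a<1$. Then $\pr[S_j<j\mbox{ for all }j\geq1]=1-a$.
\end{fact}

\begin{fact}[\cite{ERT}]\label{FactList}
A cycle whose vertices have lists of size at least two can be properly coloured from the lists, unless it is odd and all lists are the same set of size two.
\end{fact}

\begin{fact}[\cite{DR}]\label{FactNA}
Throw distinguishable balls independently into bins. If $f_v\geq0$ is an increasing function of the set of balls in bin $v$, then $\Erw\prod_vf_v\leq\prod_v\Erw f_v$.
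\end{fact}

\section{Outline of the proof}\label{SecOutline}

Let $\ell_0$ be a sufficiently large absolute constant, and put
$$\bar d=(2k-1)\ln k-1,\qquad f=\ln k+\frac d2\ln(1-1/k),\qquad t=\lambda/\eta.$$
Thus $d=t(1-k\eta^2)$ and $t-d=k\lambda\eta$. It suffices to prove the theorems in the following two cases.
\begin{description}
\item[Case 1] $\eps\in(0,1)$ is fixed, $k$ is large in terms of $\eps$, and $d\geq\bar d+\eps$.
\item[Case 2] $k\geq3$ is arbitrary and $d$ is large in terms of $k$.
\end{description}

\begin{fact}\label{FactPar}
If $d/(k-1)\geq\max\{\ell_0,2\ln k\}$, then~\eqref{eqLambda} has a largest solution. It satisfies $\lambda\geq0.99d/(k-1)$ and
$$0\leq1-k\eta\leq kx,\quad\lambda=\frac{(1-O(kx))d}{k-1},\quad\frac tk=\frac{(1-O(x))d}{k-1},\quad\Phi=f-\frac{(k-1)x}2+O(\lambda k^2x^2).$$
In particular, if $d-\bar d$ stays bounded as $k\to\infty$, then $2kf=\bar d-d+1+o_k(1)$ and $2k\Phi=\bar d-d+o_k(1)$.
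\end{fact}
\begin{proof}
Toss $k$ coins with success probability $x$. Then $k\eta$ is the probability of exactly one success given at least one, so $0\leq1-k\eta\leq kx$. Hence $(1-k\eta^2)/\eta$ is at least $k-1$, and it equals $(k-1)(1+O(kx))$ when $kx$ is small. The intermediate value theorem gives the claims about $\lambda$. Next, $t/k=d/(k-(k\eta)^2)$. Finally, with $a=1-k\eta$ we have $k\lambda\eta=\lambda-\lambda a$ and
$$\ln z=\ln k-\lambda-\frac{(k-1)x}2+O(k^2x^2),\qquad\frac d2\ln\frac{1-k\eta^2}{1-1/k}=\lambda a+O(\lambda k^2x^2).$$
The last assertion follows because then $x=(1+o_k(1))k^{-2}$.
\end{proof}

Most calculations take place in the binomial random graph $G(n,p)$ with $1-p=e^{-t/n}$. By Fact~\ref{FactPar}, in both cases
\begin{equation}\label{eqH}
\ell:=t/k>\max\{\ell_0,2\ln k\},\qquad\mbox{and hence}\qquad\nu:=ke^{-\ell}\leq\min\{1/k,e^{-\ell/2}\}.
\end{equation}
Sections~\ref{SecFirst} and~\ref{SecCycles} assume only~\eqref{eqH}. Lemma~\ref{LemMax} shows that for every such $t$ the equation $\lambda=t\eta$ has a unique solution with $|k\eta-1|\leq0.1$. So we may regard the quantities in~\eqref{eqPar} as functions of $t$. Put
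$$\Psi=\ln z+k\lambda\eta/2.$$
Since $\binom{\binom n2}m\sim(n^2/2)^me^{-d/2-d^2/4}/m!$ and $(e^{t/n}-1)^m\sim(t/n)^me^{dt/4}$, we have
\begin{equation}\label{eqBin}
\pr[G(n,p)\mbox{ has $m$ edges}]\sim(2\pi m)^{-1/2}\exp\bigl(n(\Psi-\Phi)+k\lambda\eta(2+d)/4\bigr).
\end{equation}

The {\em density} of a partial colouring is the vector $\alpha=(\alpha_1,\ldots,\alpha_k)$ with $\alpha_c=|\zeta^{-1}(c)|/n$. Let $\alpha_*=1-\sum_c\alpha_c$ and $r_c=1-k\alpha_c$. We call $\zeta$, and also $\alpha$, {\em central} if $\ell\|r\|^2\leq200k\nu$. This implies $|r_c|\leq15/\sqrt\ell\leq0.01$ for all $c$. A large closed partial colouring $\zeta$ is {\em sturdy} if
\begin{description}
\item[S1] any two sets of at least $n/(100k)$ vertices from two different classes are joined by an edge, and
\item[S2] every large closed $\zeta'\leq\zeta$ is central.
\end{description}
Note that a $k$-colouring is a closed partial colouring.

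\begin{proposition}\label{PropSturdy}
In $G(n,p)$, the expected number of large closed partial colourings that are not sturdy is at most $e^{n\Psi-\Omega(n)}$. So is the expected number of $k$-colourings that are not large.
\end{proposition}

Let $\zeta_1\wedge\zeta_2$ be the partial colouring that keeps the colours on which $\zeta_1$ and $\zeta_2$ agree. If $\zeta_1,\zeta_2$ are closed, then so is $\zeta_1\wedge\zeta_2$. Indeed, lists only grow, and a vertex that receives two different colours has both of them in its new list.

\begin{lemma}\label{LemPeel}
Let $\zeta$ be sturdy.
\begin{enumerate}
\item If $\zeta_1\leq\zeta$ and $\zeta_2$ are minimal skeletons and $\zeta_1\wedge\zeta_2$ is large, then $\zeta_1=\zeta_2$.
\item There is exactly one minimal skeleton below $\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that every large closed $\zeta'\leq\zeta$ has a large skeleton below it. By {\bf S2}, $\zeta'$ is central. Suppose that two of its classes $V,V'$ induce a disconnected graph, and let $h=n/(100k)$. If a union of components contains at least $h$ vertices of $V$, then two applications of {\bf S1} show that it misses fewer than $h$ vertices of each of $V'$ and $V$. Add components one at a time until this first happens. The last one contains at least $|V|-2h\geq h$ vertices of $V$, so it alone misses fewer than $h$ vertices of either class. Uncolour the vertices of $V\cup V'$ outside it. Their new lists contain the colours of both $V$ and $V'$. So the result is closed and large, and we can repeat the step until we reach a skeleton.

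Applying this to $\zeta_1\wedge\zeta_2$ proves (1). Applying it to $\zeta$ proves existence in (2). Two minimal skeletons below $\zeta$ are central, and so is $\zeta$. Hence their meet has classes of size at least $0.97n/k$, and (1) gives uniqueness.
\end{proof}

In Section~\ref{SecFirst} we prove Proposition~\ref{PropSturdy} and count skeletons. Put
$$K_0=1+\lambda(1-k\eta)-(k-1)b,\qquad D_1=K_0(1+\lambda+b)^{k-1},\qquad D_2=(1-(k-1)b)(1+b)^{k-1}.$$

\begin{proposition}\label{PropFirst}
The expected number of large skeletons of $G(n,p)$ is asymptotic to
$$e^{k\lambda/2}(1-b^2)^{\binom k2}(D_1D_2)^{-1/2}e^{n\Psi}.$$
Those whose density lies outside a fixed neighbourhood of $(\eta,\ldots,\eta)$ contribute at most $e^{n\Psi-\Omega(n)}$.
\end{proposition}

In Section~\ref{SecCycles} we pass to principal skeletons by counting short cycles, and in Section~\ref{SecEdges} we fix the number of edges. To state the outcome, let $\delta=e^{-\ell/6}$ and let $\gamma=\gamma(n)\to0$ sufficiently slowly. A colouring is {\em balanced} if its class sizes are within $\gamma n$ of $n/k$. A principal skeleton with $n_*$ free vertices is {\em typical} if it is sturdy, its class sizes are within $\gamma n$ of $\eta n$, and it extends to at least $2^{(1-\delta)n_*}$ balanced $k$-colourings. Let $Y$ and $Y'$ be the numbers of principal and of typical skeletons of $G(n,m)$.

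\begin{proposition}\label{PropY}
We have $\Erw Y\sim\Erw Y'\sim Ce^{n\Phi}$.
\end{proposition}

It remains to exclude a second, essentially different skeleton. For $\sigma,\tau:[n]\to[k]$ define the {\em overlap matrix} $A$ by $A_{ij}=\frac kn|\sigma^{-1}(i)\cap\tau^{-1}(j)|$. The pair is {\em far} if some row of $A$ has no entry above $0.99$. Let $F(\sigma)$ be the number of vertices $v$ for which some colour other than $\sigma(v)$ is absent from the neighbourhood of $v$. In Section~\ref{SecSecond} we prove the following.

\begin{proposition}\label{PropSecond}
Let $T$ be the sum of $2^{-F(\sigma)-F(\tau)}$ over all far pairs of balanced $k$-colourings of $G(n,m)$. Then $4^{\delta(1-k\eta)n}\,\Erw T\leq e^{n\Phi-\Omega(n)}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{ThmCount}]
Let $P$ be the probability that $G(n,m)$ is $k$-colourable. Let $\mathcal E$ be the event that some $k$-colouring is not large or not sturdy. By Proposition~\ref{PropSturdy} and~\eqref{eqBin}, $\pr[\mathcal E]=o(e^{n\Phi})$. A colourable graph outside $\mathcal E$ has a principal skeleton by Lemma~\ref{LemPeel}, and hence at least $k!$ of them. Thus $P\leq(1+o(1))\Erw Y/k!$.

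For the lower bound, let $\zeta,\zeta'$ be typical, with balanced extensions $\sigma,\tau$. If the pair $\sigma,\tau$ is not far, we can permute the colours of $\tau$ and $\zeta'$ so that all $A_{ii}>0.99$. Since $k\eta\geq0.99$, the classes of $\zeta\wedge\zeta'$ then have at least $0.96n/k$ vertices, and $\zeta=\zeta'$ by Lemma~\ref{LemPeel}. So the balanced extensions of two typical skeletons that are not permutations of each other form far pairs. The same argument with $\tau=\sigma$ shows that a balanced colouring extends at most one typical skeleton.

A coloured vertex of a skeleton has neighbours in all other classes. Hence $F(\sigma)\leq n_*$ for every extension $\sigma$, and the balanced extensions of a typical skeleton satisfy $\sum_\sigma2^{-F(\sigma)}\geq2^{-\delta n_*}$. Therefore the number of ordered pairs of typical skeletons that are not permutations of each other is at most $4^{\delta(1-k\eta)n+o(n)}T$. If $Y'>k!$, then there are at least $Y'$ such pairs. Proposition~\ref{PropSecond} thus gives $\Erw[Y'\mathbf 1\{Y'>k!\}]=o(e^{n\Phi})$. As $Y'$ is a multiple of $k!$,
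$$P\geq\pr[Y'=k!]=(1+o(1))\Erw Y'/k!.$$
Now apply Proposition~\ref{PropY}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmPlant} (1) and (2)]
We have just seen that $\pr[Y'=k!]\sim P$. Moreover, $\pr[Y\neq Y']\leq\Erw[Y-Y']=o(P)$. So almost all colourable graphs satisfy $Y=Y'=k!$ and lie outside $\mathcal E$, which gives (1). These graphs account for all but $o(\Erw Y)$ of $\Erw Y$, and {\bf SK1} gives them equal probabilities. In each of them every colouring extends exactly one principal skeleton, and the $k!$ principal skeletons have equally many extensions. So given such a graph, {\bf SK2} yields a uniformly random colouring.
\end{proof}

Part (3) and Corollary~\ref{CorLoud} are proved at the end of Section~\ref{SecEdges}.

\section{The first moment}\label{SecFirst}

Fix a map $\zeta$ of density $\alpha$ with $|r_c|\leq0.1$ for all $c$. A vertex outside class $c$ has no neighbour in that class with probability $x_c=e^{-t\alpha_c}\leq e^{-0.9\ell}$. Put
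$$X=\sum_cx_c,\quad y_c=\frac{x_c}{1-x_c},\quad z(\alpha)=1-\prod_c(1-x_c),\quad w_c=x_c\prod_{c'\neq c}(1-x_{c'}),\quad w_*=z(\alpha)-\sum_cw_c.$$
Then $w_*$ is the probability that a given free vertex has a list of size at least two. The exponent of the first moment will turn out to be
$$\psi(\alpha)=H(\alpha,\alpha_*)-\frac t2\|\alpha\|^2+\sum_{c\neq c'}\alpha_c\ln(1-x_{c'})+\alpha_*\ln w_*.$$
Let $\Psi_0=\ln k-\ell/2$ and $\psi_1(\alpha)=H(\alpha,\alpha_*)-\frac t2\|\alpha\|^2+\alpha_*\ln(3X^2/2)$. Since $w_*\leq X^2/2$, we have $\psi\leq\psi_1$.

\begin{lemma}\label{LemCrude}
We have $\psi_1(\alpha)\leq\Psi_0+23\nu-\ell\|r\|^2/(4k)$.
\end{lemma}
\begin{proof}
Because $\sum_cr_c=k\alpha_*$,
\begin{equation}\label{eqQuad}
\frac t2\|\alpha\|^2=\frac\ell2-\ell\alpha_*+\frac{\ell\|r\|^2}{2k}.
\end{equation}
Further, $H(\alpha,\alpha_*)\leq\ln k+\alpha_*\ln(e/(k\alpha_*))$, and $a\ln(eB/a)\leq B$ for all $a,B>0$. Hence
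$$\psi_1(\alpha)\leq\Psi_0+\frac{3e^\ell X^2}{2k}-\frac{\ell\|r\|^2}{2k}.$$
Split $e^{\ell/2}X=e^{-\ell/2}\sum_ce^{\ell r_c}$ as $X_1+X_2$, where $X_1$ collects the terms with $r_c\leq1/\ell$. Then $X_1^2\leq e^2k\nu$. The sum $X_2$ has at most $\min\{k,\ell^2\|r\|^2\}$ terms, each at most $e^{-0.4\ell}$. Since $k\leq e^{\ell/2}$, we get $X_2^2\leq\ell^2e^{-0.3\ell}\|r\|^2$. The lemma follows from $e^\ell X^2\leq2X_1^2+2X_2^2$.
\end{proof}

For central $\alpha$ we have $\alpha_*\leq\|r\|/\sqrt k\leq e^{-\ell/4}$, and the $x_c$ differ by factors $e^{O(\sqrt\ell)}$. As $w_*\geq\binom k2(1-X)\min_cx_c^2$, it follows that
\begin{equation}\label{eqKappa}
\theta:=\max_{c\neq c'}\frac{x_cx_{c'}}{w_*}\leq\frac{e^{O(\sqrt\ell)}}{k^2}\qquad\mbox{and}\qquad t\alpha_*k\theta\leq\kappa:=e^{-\ell/5}.
\end{equation}
For all densities considered here we also have $ty_c\leq2\ell e^{-0.4\ell}\leq\kappa$.

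\begin{lemma}\label{LemMax}
The equation $\lambda=t\eta$ has a unique solution with $|k\eta-1|\leq0.1$. The unique maximiser of $\psi$ among the large densities is $\bar\alpha=(\eta,\ldots,\eta)$, and $\psi(\bar\alpha)=\Psi\geq\Psi_0-2\nu$. The Hessian of $\psi$ at $\bar\alpha$ is negative definite, and its determinant has absolute value $D_1D_2/(\eta^k(1-k\eta))$.
\end{lemma}
\begin{proof}
Let $q_c=w_c/z(\alpha)$, $q_*=w_*/z(\alpha)$ and $\phi(\alpha)=\ln z(\alpha)+\frac t2\|\alpha\|^2$. Then
\begin{equation}\label{eqKL}
\psi(\alpha)=\phi(\alpha)-\sum_{c\in[k]\cup\{*\}}\alpha_c\ln\frac{\alpha_c}{q_c}.
\end{equation}
Writing $\partial_c$ for the derivative in $\alpha_c$, we have $\partial_cz=\partial_cw_c=-tw_c$, and $\partial_cw_{c'}=ty_cw_{c'}$ for $c'\neq c$. With $q=(q_1,\ldots,q_k)$ it follows that $\nabla\phi=t(\alpha-q)$, and that the Jacobian of $\alpha-q$ is
$$K=I+tS-J,\qquad S=\operatorname{diag}(q)-qq^{T},\qquad J_{cc'}=ty_cq_{c'}\mathbf 1\{c\neq c'\}.$$
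The matrix $S$ is positive definite, and $J$ is symmetric with row sums at most $\kappa$. So $\phi$ is strictly convex on the cube $\max_c|r_c|\leq0.1$, and $\alpha=q$ has at most one solution there.

Next, $\psi(1/k,\ldots,1/k)\geq\Psi_0-2\nu$. By Lemma~\ref{LemCrude}, every maximiser is therefore central. It has $\alpha_*>0$, because the entropy has infinite slope at $\alpha_*=0$. So it is a stationary point. With $e^{u_c}=w_c\alpha_*/(\alpha_cw_*)$, stationarity reads
$$u_c=ty_c\sum_{c'\neq c}\Bigl(\frac{\alpha_*w_{c'}}{w_*}-\alpha_{c'}\Bigr)=ty_c\sum_{c'\neq c}\alpha_{c'}(e^{u_{c'}}-1).$$
The first expression and~\eqref{eqKappa} give $|u_c|\leq\kappa$. The second then gives $\max|u_c|\leq2\kappa\max|u_c|$. Hence $u=0$, that is, $\alpha=q$. The maximiser is thus unique, and by symmetry its coordinates are equal. For such vectors $\alpha=q$ is the equation $\lambda=t\eta$, and $\psi(\bar\alpha)=\phi(\bar\alpha)=\Psi$.

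By~\eqref{eqKL}, the Hessian of $-\psi$ at $\bar\alpha$ is $KS^{-1}K-tK=KS^{-1}(I-J)$. These three matrices commute and are positive definite. At $\bar\alpha$ the off-diagonal entries of $J$ equal $b$. So $K$ has the eigenvalue $K_0$ on the constant vectors and $1+\lambda+b$ on their orthogonal complement. Thus $\det K=D_1$, $\det(I-J)=D_2$ and $\det S=\eta^k(1-k\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropSturdy}]
Count the pairs $\zeta'\leq\zeta$ of partial colourings in which $\zeta'$ is closed and has the large density $\alpha$. A free vertex of $\zeta'$ with a list of size $j\geq2$ has at most $j+1\leq3\binom j2$ possible values under $\zeta$. So the expected number of pairs is $O(e^{n\psi_1(\alpha)})$. If $\alpha$ is not central, then $\psi_1(\alpha)\leq\Psi-25\nu$ by Lemmas~\ref{LemCrude} and~\ref{LemMax}. This deals with {\bf S2}.

The same lemmas bound the expected number of all large closed partial colourings by $e^{n(\Psi+25/k)+o(n)}$. Being a closed partial colouring is independent of the edges between different classes. Given this event, {\bf S1} therefore fails with probability at most $k^22^{2.2n/k}\exp(-\ell n/(10^4k))$, which suffices for large $\ell_0$. Finally, by~\eqref{eqQuad} the expected number of colourings that are not large is at most $\exp(n(\Psi_0-\ell/(200k))+o(n))$.
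\end{proof}

\begin{lemma}\label{LemConn}
Two classes of sizes $n_1=\alpha_1n$ and $n_2=\alpha_2n$ span a connected bipartite graph with probability
$$(1-x_2)^{n_1-1}(1-x_1)^{n_2}\,\vartheta,$$
where $\vartheta\leq1$. If $\alpha_1,\alpha_2=\eta+o(1)$, then $\vartheta=(1-x)(1-b^2)+o(1)$.
\end{lemma}
\begin{proof}
Explore the graph from a root in the first class. To process a discovered vertex, test its edges to the undiscovered vertices of the other class. For each vertex $v$ other than the root, let $\xi_v$ be the number of the first successful test in a sequence of independent tests reserved for $v$. The $\xi_v$ are independent geometric variables. Let $B_2(i)$ count the vertices of the second class with $\xi_v\leq i$. Let $B_1(j)$ be one plus the number of non-root vertices of the first class with $\xi_v\leq j$. The graph is connected if and only if $B_1(n_2)=n_1$, $B_2(n_1)=n_2$, and
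\begin{equation}\label{eqWalk}
B_1(B_2(i))>i\qquad\mbox{for all }1\leq i<n_1.
\end{equation}
The first two conditions have probability $(1-x_2)^{n_1-1}(1-x_1)^{n_2}$. Let $\vartheta$ be the conditional probability of~\eqref{eqWalk}.

Under the conditioning the $\xi_v$ are independent truncated geometric variables. Their rescaled distribution functions approach $s\mapsto(1-e^{-\lambda s})/(1-x)$, which is strictly concave and fixes $0$ and $1$. By the Chernoff bound, \eqref{eqWalk} fails at $i$ with probability $O(e^{-\Omega(\min\{i,n_1-i\})})$. So only the two ends matter, and by Poisson approximation they are asymptotically independent random walks.

At the start, the increments of $B_1\circ B_2$ are distributed as the second generation of a branching process with offspring law $\mathrm{Po}(\lambda/(1-x))$. Condition~\eqref{eqWalk} asks for survival, which has probability $1-x$. At the end, the increments of $j\mapsto n_1-B_1(B_2(n_1-j))$ are distributed as the second generation for the offspring law $\mathrm{Po}(b)$. They have mean $b^2$, so Fact~\ref{FactBallot} gives the factor $1-b^2$.
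\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropFirst}]
The conditions that define a skeleton concern disjoint sets of vertex pairs. So with $n_c=\alpha_cn$, the expected number of skeletons of density $\alpha$ is
\begin{equation}\label{eqN}
N(\alpha)=\binom{n}{n_1,\ldots,n_k,n_*}(1-p)^{\sum_c\binom{n_c}2}\,w_*^{n_*}\prod_{c<c'}(1-x_{c'})^{n_c-1}(1-x_c)^{n_{c'}}\vartheta_{cc'}.
\end{equation}
This is $O(e^{n\psi(\alpha)})$ in general, and $O(n^{-k/2}e^{n\psi(\alpha)})$ near $\bar\alpha$. For $\alpha=\bar\alpha+o(1)$, Stirling's formula and Lemma~\ref{LemConn} give
$$N(\alpha)\sim\bigl((2\pi n)^k\eta^k(1-k\eta)\bigr)^{-1/2}e^{k\lambda/2}(1-b^2)^{\binom k2}e^{n\psi(\alpha)}.$$
Now sum over $\alpha$ by Laplace's method, using Lemma~\ref{LemMax}.
\end{proof}

\section{Counting short cycles}\label{SecCycles}

The {\em free graph} $\Gamma$ of a skeleton $\zeta$ consists of the free vertices, with their lists, and of those edges between them whose endpoints have intersecting lists. It is {\em thin} if no component has more than one cycle. A cycle of $\Gamma$ is {\em blocking} if it is odd and all its lists are the same set of size two. It is {\em alternating} if its edges can be given colours, at least three in total, so that the list of each vertex consists of the two different colours on its edges. Such an assignment is unique, as it is forced at any edge whose endpoints have different lists.

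\begin{lemma}\label{LemExt}
Let $\zeta$ be a skeleton whose free graph is thin and has $R$ alternating cycles. Then there are exactly $3^R$ skeletons $\zeta'\geq\zeta$. Moreover, $\zeta$ extends to a $k$-colouring if and only if there is no blocking cycle.
\end{lemma}
\begin{proof}
We begin with an observation that does not need thinness. Let $\zeta'\geq\zeta$ be a partial colouring in which any two classes induce a connected graph, and let $U$ be the set of newly coloured vertices. For $u\in U$ and $c\in L(u)\setminus\{\zeta'(u)\}$, take a shortest path in the colours $\zeta'(u),c$ from $u$ to the vertices coloured by $\zeta$. Since $c\in L(u)$, its first edge lies in $\Gamma[U]$. Call this edge a {\em pointer} of $u$. No edge is a pointer twice: its endpoints determine the two colours, and the distance decreases along a pointer. So the vertices $u\in U$ own disjoint sets of $|L(u)|-1\geq1$ edges of $\Gamma[U]$.

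The conditions for $\zeta'$ to be a skeleton split over the components of $\Gamma$. Consider a component that meets $U$. By the observation, its part in $U$ is connected and contains the cycle. Moreover, all vertices of this part have lists of size two, and their pointers run around the cycle in one direction and towards it elsewhere. Give each edge of the cycle the colour of the vertex it points to. At least three colours occur, because a distance cannot decrease all the way round. So the cycle is alternating.

Conversely, an alternating cycle and a direction determine the colours of its vertices. Moving away from the cycle, a vertex must be coloured precisely when its list has size two and contains the colour of its parent. The result is closed. It is a skeleton, since following pointers within two colours eventually leads to a vertex whose list lacks one of them, and that vertex has a $\zeta$-coloured neighbour of this colour. Hence there are three choices for each alternating cycle.

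For the last assertion, delete leaves repeatedly and apply Fact~\ref{FactList}.
\end{proof}

Now condition $G(n,p)$ on the event that a given map $\zeta$ is a skeleton. The lists are then independent. Each contains the colours $c$ independently with probabilities $x_c$, conditioned on having size at least two. The edges between free vertices appear independently with probability $p$. All this is independent of the graph induced on the coloured vertices, and that graph alone decides whether $\zeta$ is minimal and whether it is sturdy.

\begin{lemma}\label{LemFree}
If the density $\alpha$ is central, then the expected number of skeletons $\zeta'\geq\zeta$ that colour $j$ further vertices is at most $(e\kappa)^j$. If $\alpha=\bar\alpha+o(1)$, then in addition the following hold.
\begin{enumerate}
\item W.h.p.\ $\Gamma$ is thin.
\item The number of skeletons $\zeta'\geq\zeta$ is uniformly integrable, with mean $(1-b^2)^{\binom k2}/D_2+o(1)$.
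\item The skeleton $\zeta$ extends to a $k$-colouring with probability $\rho+o(1)$, where $\rho=\bigl((1-b)e^{2b}/(1+b)\bigr)^{k(k-1)/8}$.
\item W.h.p., if $\zeta$ extends at all, then it has at least $2^{(1-\delta)n_*}$ balanced extensions.
\end{enumerate}
\end{lemma}
\begin{proof}
A list contains two given colours with probability at most $\theta$, and one given colour with probability at most $k\theta$. To bound the number of $\zeta'$, choose the set $U$, its colours, and one pointer for each of its vertices. The $j$ pointers are distinct edges, and each list must contain two specified colours. By~\eqref{eqKappa}, the expectation is at most $\binom{n_*}j(kjp\theta)^j\leq(e\kappa)^j$.

Choosing a common colour for each edge shows in the same way that $\Gamma$ has at most $nk(2\kappa)^j$ paths with $j$ edges in expectation. A component with two cycles contains a path together with two further edges from its ends into the path. The expected number of these is $O(1/n)$, which proves (1). The path count also shows that long cycles are negligible, and that the squared component sizes have sum $O(n)$ in expectation.

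W.h.p.\ the number of vertices with a given list of size two is $(x^2(1-x)^{k-2}/z+o(1))n=(b/t+o(1))n$. By the method of moments, the numbers of alternating and of blocking cycles are asymptotically Poisson, with means
$$\mu=\sum_{j\geq3}\frac{b^j}{2j}\Bigl((k-1)^j+(-1)^j(k-1)-k(k-1)\mathbf 1\{j\mbox{ even}\}\Bigr),\qquad\mu'=\binom k2\sum_{j\geq3\ \mathrm{odd}}\frac{b^j}{2j}.$$
Here the bracket counts the proper colourings of a $j$-cycle that use at least three colours. It vanishes for $j=1,2$. Summing the series gives $e^{2\mu}=(1-b^2)^{\binom k2}/D_2$ and $e^{-\mu'}=\rho$. By Lemma~\ref{LemExt} this proves (3).

For (2), the skeletons with $|U|>j$ contribute $O((e\kappa)^j)$ to the mean. The number of those with $|U|\leq j$ has a bounded second moment, because the union of two such sets spans at least as many edges as vertices. This gives uniform integrability, so the mean is $\Erw\,3^{\mathrm{Po}(\mu)}+o(1)=e^{2\mu}+o(1)$.

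For (4), the expected number of edges of $\Gamma$ is at most $n_*^2pk(k\theta)^2\leq\delta n_*/10$ by~\eqref{eqKappa}. By Chebyshev's inequality, \whp\ at least $(1-\delta/2)n_*$ vertices are isolated in $\Gamma$. If $\zeta$ extends, it then has at least $2^{(1-\delta/2)n_*}$ extensions. A uniformly random extension colours the components independently, so its class sizes are within $o(n)$ of their means \whp\ The number of tree components of each isomorphism type, lists included, obeys a law of large numbers whose limit is symmetric in the colours. These components cover all but $o(n)$ free vertices. So the means are $n/k+o(n)$, and most extensions are balanced.
\end{proof}

\begin{corollary}\label{CorW}
The expected number of principal skeletons of $G(n,p)$ is
$$W(t)\sim e^{k\lambda/2}(D_2/D_1)^{1/2}\rho\,e^{n\Psi}.$$
The expected number of those that are not typical is $o(e^{n\Psi})$. So is the expected number of large skeletons that do not lie above a minimal skeleton with a thin free graph.
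\end{corollary}
\begin{proof}
Let $N_0$ be the expected number of minimal skeletons. Count the pairs $\zeta\leq\zeta'$ of skeletons in which $\zeta$ is minimal and central. Minimality is independent of the free graph. So by Proposition~\ref{PropFirst} and Lemma~\ref{LemFree}, the expected number of pairs is $e^{2\mu}N_0+o(e^{n\Psi})$. By uniform integrability, the pairs in which the free graph of $\zeta$ is not thin contribute $o(e^{n\Psi})$.

By Lemma~\ref{LemPeel} and {\bf S2}, each sturdy skeleton is the $\zeta'$ of exactly one pair. The remaining pairs are negligible. Indeed, those with $|U|>j$ contribute $O((e\kappa)^je^{n\Psi})$. If $|U|\leq j$, then $\zeta'$ is large and belongs to $O(n^j)$ such pairs, so Proposition~\ref{PropSturdy} applies. Hence $e^{2\mu}N_0$ is asymptotic to the expression in Proposition~\ref{PropFirst}. The assertions now follow from Lemma~\ref{LemFree} and Proposition~\ref{PropSturdy}.
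\end{proof}

\section{Fixing the number of edges}\label{SecEdges}

Call a property of a large skeleton {\em internal} if it is determined by $\zeta$, the lists, the graph on the coloured vertices and the graph on the free vertices. Being principal and being typical are internal properties.

\begin{lemma}\label{LemSmooth}
Let $Z$ be the number of large skeletons of $G(n,p)$ with a given internal property, and let $W_j=\Erw[Z\,\mathbf 1\{G(n,p)\mbox{ has $j$ edges}\}]$. Then, uniformly in $j$,
$$W_j\leq O(n^{-1/2})\Erw Z+e^{n\Psi-\Omega(n)},\qquad|W_{j+1}-W_j|\leq O(n^{-1})\Erw Z+e^{n\Psi-\Omega(n)}.$$
In particular, if $\Erw Z=o(e^{n\Psi})$, then the expected number of such skeletons in $G(n,m)$ is $o(e^{n\Phi})$.
\end{lemma}
\begin{proof}
Condition on the data that determine the property. For each free vertex $v$ and each $c\notin L(v)$, the number of edges from $v$ to class $c$ is binomial conditioned to be positive, and these numbers are independent. Since $k\geq3$, Proposition~\ref{PropFirst} and the Chernoff bound show that there are $\Omega(n)$ of them, apart from skeletons of expected number $e^{n\Psi-\Omega(n)}$. The conditional characteristic function of the number of edges then has modulus $e^{-\Omega(ns^2)}$ for $|s|\leq\pi$. Fourier inversion gives both bounds. The last claim follows from~\eqref{eqBin}.
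\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropY}]
Define $W_j$ as above for principal skeletons, and let $M$ be a random variable with $\pr[M=j]=W_j/W(t)$. For $s=O(n^{-1/2})$ define $t'$ by $e^{t'/n}-1=e^s(e^{t/n}-1)$, so that $t'=te^s+O(n^{-3/2})$. Put $\Lambda(t)=\Psi(t)+t/2$. By Corollary~\ref{CorW},
$$\Erw e^{sM}=\frac{W(t')}{W(t)}e^{(t'-t)(n-1)/2}=\exp\bigl(n(\Lambda(te^s)-\Lambda(t))+o(1)\bigr).$$
Since $\bar\alpha$ is a stationary point of $\phi$, we have $\Psi'(t)=-k\eta^2/2$, and so $t\Lambda'(t)=t(1-k\eta^2)/2=d/2$. Differentiating $\alpha=q$ gives $t\eta'=-\eta(K_0-1)/K_0$. Therefore
$$t\,(t\Lambda')'=\frac t2\Bigl(1-k\eta^2+2k\eta^2\frac{K_0-1}{K_0}\Bigr)=\frac d2\cdot\frac\Delta{K_0}.$$
It follows that $M$ is asymptotically normal with mean $m$ and variance $m\Delta/K_0$. By Lemma~\ref{LemSmooth}, consecutive point probabilities of $M$ differ by $O(1/n)$. Comparing $\pr[M=m]$ with its average over an interval of length $\beta\sqrt n$, and letting $\beta\to0$, we obtain $\pr[M=m]\sim(2\pi m\Delta/K_0)^{-1/2}$. Now~\eqref{eqBin} yields
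$$\Erw Y\sim e^{k\lambda/2}\Bigl(\frac{D_2K_0}{D_1\Delta}\Bigr)^{1/2}\rho\,e^{-k\lambda\eta(2+d)/4}e^{n\Phi}=Ce^{n\Phi}.$$
Finally, $\Erw[Y-Y']=o(e^{n\Phi})$ by Corollary~\ref{CorW} and Lemma~\ref{LemSmooth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmPlant} (3)]
One trial of the algorithm runs as follows. Choose a large density with probability proportional to~\eqref{eqN}, with every $\vartheta_{cc'}$ replaced by $1$. There are only polynomially many densities. Choose $\zeta$ of this density uniformly. For each pair of classes, run the exploration of Lemma~\ref{LemConn} with truncated variables $\xi_v$, reject if~\eqref{eqWalk} fails, and include each untested pair independently with probability $p$. Then sample the lists and the edges at the free vertices. The trial survives with probability $\Omega(1)$. Given this, each pair $(G,\zeta)$ with $\zeta$ a large skeleton appears with probability proportional to $\pr[G(n,p)=G]$. Reject unless $G$ has $m$ edges and the free graph is thin and has no blocking cycle.

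Next we test minimality. For each coloured vertex $v$, start from $\zeta$ and uncolour $v$. While two classes induce a disconnected graph, uncolour all but a largest component of it. Reject if for some $v$ this ends in a large skeleton. A minimal skeleton always passes. Suppose that $\zeta$ lies strictly above a minimal skeleton with a thin free graph. Take $v$ on a cycle of that free graph which $\zeta$ colours. By the proof of Lemma~\ref{LemExt}, the procedure uncolours exactly the coloured vertices in the component of $v$ and ends in a large skeleton. So $\zeta$ is rejected.

Passing the test without being minimal is an internal property, and so is having a free graph that is not thin. By Corollary~\ref{CorW} and Lemmas~\ref{LemFree} and~\ref{LemSmooth}, an accepted pair is therefore within total variation distance $o(1)$ of the outcome of {\bf SK1}. A trial is accepted with probability $\Omega(n^{-1/2})$, so $n$ trials suffice \whp\ Since the free graph is thin, {\bf SK2} can be carried out by dynamic programming. Computing all probabilities to polynomially many bits adds an error of $o(1)$. Now apply part (2).
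\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorLoud}]
A vertex is isolated if and only if it is free, has the list $[k]$ and has no free neighbour. Given a skeleton of density $\bar\alpha+o(1)$ in $G(n,p)$, the fraction of such vertices is \whp\ $x^ke^{-t(1-k\eta)}/z+o(1)=e^{-t}/z+o(1)$. By Lemma~\ref{LemSmooth} and Theorem~\ref{ThmPlant}, the same holds under $\prc$. Furthermore, $ze^{t-d}=(z/x)e^{-\lambda(1-k\eta)}\geq0.9k$, so $e^{-t}/z\leq0.4e^{-d}$. Under $\ppl$ the fraction of isolated vertices has mean $e^{-d}+o(1)$ and is exponentially concentrated, by the bounded differences inequality. Let $\mathcal A_n$ be the event that this fraction is below $e^{-d}/2$.
\end{proof}

\section{The second moment computation}\label{SecSecond}

The overlap matrix of two balanced maps is within $o(1)$ of a doubly stochastic matrix $A$, with rows $A_1,\ldots,A_k$. The expected number of pairs of $k$-colourings of $G(n,m)$ with this overlap is at most $\exp(n(f+g(A))+o(n))$, where
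$$g(A)=\frac1k\sum_iH(A_i)+\frac d2\ln\Bigl(1-\frac u{k-1}\Bigr),\qquad u=\frac1k\sum_i(1-\|A_i\|^2).$$
Indeed, there are at most $k^n\exp(\frac nk\sum_iH(A_i)+o(n))$ pairs of maps, and the fraction of vertex pairs that are bichromatic under both is $1-1/k-u/k+o(1)$. We first bound $g$. The weights $2^{-F}$ are needed only when $A$ is nearly flat and $d$ is close to $\bar d$.

\subsection{The overlap}
Call a row {\em light} if all its entries are at most $0.99$, and {\em heavy} otherwise.

\begin{lemma}\label{LemOverlap}
There is an absolute constant $C_0$ such that the following holds for large $k$ and $\bar d\leq d\leq\bar d+4$. If $A$ is doubly stochastic and has a light row, then either $g(A)\leq-1/k$, or $g(A)\leq f$ and $\sum_{i,j}A_{ij}^2\leq C_0$.
\end{lemma}
\begin{proof}
Let there be $s$ heavy rows and $l=k-s\geq1$ light rows. The entries above $0.99$ lie in $s$ different columns, which we call heavy. The other columns are light. Put $V_i=H(A_i)-(1-\|A_i\|^2)\ln k$ and $Q_i=\ln k-H(A_i)$.

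We have $Q_i=\sum_j\chi(A_{ij})$ with $\chi(y)=y\ln(ky)-y+1/k$. Since $\chi''$ decreases, so does $\chi(y)/(y-1/k)^2$. Its value at $y=0.99$ is $(1+o_k(1))(\ln k)/0.99$. So a light row satisfies
\begin{equation}\label{eqLight}
(\|A_i\|^2-1/k)\ln k\leq0.995\,Q_i,\qquad\mbox{and hence}\qquad V_i\leq\frac{\ln k}k-\frac{Q_i}{200}.
\end{equation}

Now take a heavy row with largest entry $1-a$ and further entries $y_j$. Let $m_i$ be its mass in the light columns. Since $H(A_i)\leq\sum_jy_j\ln(e/y_j)$ and $1-\|A_i\|^2\geq2a(1-a)$,
$$V_i+\frac{m_i}2\ln k\leq\sum_jy_j\Bigl(\ln\frac e{y_j}-\bigl(2-2a-\tfrac12\mathbf 1\{j\mbox{ light}\}\bigr)\ln k\Bigr).$$
If $a\leq1/\ln k$, maximising each term bounds the sum by $e^2(1/k+lk^{-3/2})$. Otherwise the sum is at most $a\ln(ek\ln k)-1.48a\ln k<0$. Let $M$ be the sum of the $m_i$ over the heavy rows, and $Q$ the sum of the $Q_i$ over the light rows. Then
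\begin{equation}\label{eqV}
\sum_iV_i\leq\frac{l\ln k}k+e^2s\Bigl(\frac1k+\frac l{k^{3/2}}\Bigr)-\Pi,\qquad\mbox{where }\Pi=\frac M2\ln k+\frac Q{200}.
\end{equation}

The light rows put total mass $M$ into the heavy columns. So either $M\geq ls/(2k)$, or by convexity $Q/l$ is at least the relative entropy of a coin of bias $s/(2k)$ with respect to a coin of bias $s/k$. That relative entropy is at least $0.15s/k$, and also at least $\frac12\ln(k/l)-\ln2$. Hence there is an absolute constant $c>0$ such that
$$\Pi\geq c\,l\ln(k/l)\quad\mbox{if }s>k/2,\qquad\Pi\geq c(s+Q)\quad\mbox{if }s\leq k/2.$$

Write $kg(A)=\sum_iV_i+E(u)$, where $E(u)=ku\ln k+\frac{kd}2\ln(1-\frac u{k-1})$. In our range of $d$ we have $E\leq0$ and $|E'|=O(\ln k)$ on $[0,1]$. If $s>k/2$, then~\eqref{eqV} gives
$$kg(A)\leq e^2+O(l/\sqrt k)-c\,l\ln(k/l)\leq-1.$$
Suppose that $s\leq k/2$. By~\eqref{eqLight}, $\sum_{i,j}A_{ij}^2\leq1+s+Q$, and so $0\leq1-1/k-u\leq(s+Q)/k$. Also, $kf=\ln k+E(1-1/k)$. Therefore~\eqref{eqV} gives
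$$kg(A)\leq kf+O(s/\sqrt k)+O((s+Q)\ln k/k)-c(s+Q)\leq kf-c(s+Q)/2.$$
Since $kf=O(1)$, either $g(A)\leq-1/k$ or $s+Q=O(1)$.
\end{proof}

\subsection{Nearly flat overlaps}

\begin{lemma}\label{LemTilt}
Let $\bar d\leq d\leq\bar d+4$, and let $\sigma,\tau$ be balanced with $\sum_{i,j}A_{ij}^2\leq C_0+1$. Given that both are $k$-colourings of $G(n,m)$, the expectation of $2^{-F(\sigma)-F(\tau)}$ is at most $\exp(-(1-o_k(1))n/k)$ for large $n$.
\end{lemma}
\begin{proof}
At the cost of a factor $O(1)$ we may draw the $m$ edges independently from the pairs that are bichromatic under both maps. For $a=(i,j)$ let $U_a=\sigma^{-1}(i)\cap\tau^{-1}(j)$ be the cell in row $i$ and column $j$. Let $N_a(i,j)$ be the number of edge ends in $U_a$ whose other end lies in $U_{(i,j)}$. Its mean is at most $(1+o(1))\ell'A_{ij}|U_a|$, where $\ell'=dk/(k-1)^2=2\ln k+o_k(1)$.

Put $\beta=k^{-1/10}$. Call row $i$ {\em bad} for $a$ if
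$$\sum_jN_a(i,j)>(\ell'+\beta)|U_a|\qquad\mbox{or}\qquad N_a(i,j)>(\ell'A_{ij}+\beta)|U_a|\mbox{ for some }j.$$
Define bad columns in the same way. Suppose that the sum of $|U_a|$ over the bad pairs $(a,i)$ exceeds $\beta kn$. Then one of $O(1)$ fixed sums of variables $N_a(i,j)$ exceeds its mean by $(1-o(1))\beta^2kn$. Each edge contributes at most $2$ to such a sum. By Hoeffding's inequality, this has probability at most $\exp(-(1-o(1))\beta^4k^2n/d)\leq e^{-n}$. The same holds for columns.

We may therefore condition on the cells of all edge ends, and assume that all but $o_k(1)n$ vertices lie in cells that have at least $\sqrt n$ vertices and at most $\sqrt\beta k$ bad rows and bad columns each. Only $O(1)$ entries of $A$ exceed $0.1$. So for each such cell we can select $(1-o_k(1))k$ rows and as many columns that are not bad, do not contain the cell, and have no entry above $0.1$. For a vertex $v$ of the cell, let $\mathcal R_v$ be the event that $v$ has no neighbour in one of the selected rows. Define $\mathcal C_v$ likewise for columns. Then
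$$2^{-F(\sigma)-F(\tau)}\leq\prod_v2^{-\mathbf 1_{\mathcal R_v}-\mathbf 1_{\mathcal C_v}}.$$

The edge ends in a cell are balls that are thrown independently and uniformly at its vertices. Each factor on the right increases with the set of balls at $v$. So we may add dummy balls, each counting for only one row or one column, until every selected row and column has $\lfloor(\ell'+\beta)|U_a|\rfloor$ balls. A vertex then misses a given selected row or column with probability $(1+o_k(1))k^{-2}$. Different rows have disjoint sets of balls, and so do different columns. Thus $\mathcal R_v$ and $\mathcal C_v$ each have probability $(1+o_k(1))/k$. A selected row and a selected column share at most $(0.1\ell'+\beta)|U_a|$ balls, so $\pr[\mathcal R_v\cap\mathcal C_v]=O(k^2e^{-1.9\ell'})=O(k^{-1.8})$. Each factor therefore has expectation $1-(1+o_k(1))/k$, and Fact~\ref{FactNA} completes the proof.
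\end{proof}

\subsection{Proof of Proposition~\ref{PropSecond}}
There are polynomially many overlap matrices and $g$ is continuous. So it suffices to bound the contribution of each doubly stochastic $A$ with a light row.

In Case 2 we use $u\geq0.01/k$. This gives $g(A)\leq\ln k-d/(200k^2)\leq-10$ for large $d$. Since $\Phi\geq f-1$ by Fact~\ref{FactPar}, the assertion follows.

In Case 1, Fact~\ref{FactPar} gives
\begin{equation}\label{eqGoal}
\Phi-\delta(1-k\eta)\ln4\geq f-\frac{1+o_k(1)}{2k}.
\end{equation}
So the overlaps with $g(A)\leq-1/k$ are negligible. At $d=\bar d+4$ we have $f<-1/k$, so Lemma~\ref{LemOverlap} gives $g(A)\leq-1/k$ for all $A$ with a light row. As $g(A)$ decreases in $d$, this settles all $d\geq\bar d+4$.

Finally, let $\bar d+\eps\leq d\leq\bar d+4$ and $g(A)>-1/k$. By Lemma~\ref{LemOverlap} we have $g(A)\leq f\leq(1-\eps+o_k(1))/(2k)$, and Lemma~\ref{LemTilt} applies. Hence the contribution of $A$ to $\Erw T$ has exponent at most
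$$f+g(A)-\frac{1-o_k(1)}k\leq f-\frac{1+\eps-o_k(1)}{2k}.$$
For large $k$ this is strictly smaller than the right-hand side of~\eqref{eqGoal}.\qed

\end{document}
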